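\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage{fullpage}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\dH}{\mathrm{H}}
\newcommand{\dI}{\mathrm{I}}
\newcommand{\dX}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rad}{\mathrm{rad}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Hyper-contractivity and entropy decay from radial functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a measure-preserving transition kernel on a Polish probability space, invariant under a compact group of symmetries. Call a function or a measure \emph{radial} if it is invariant under the stabilizer of some point. We prove that a one-step estimate $\|Tf\|_q\le\|f\|_2$ for radial functions implies one for all functions, with the gain $1-2/q$ reduced by at most a universal factor. Likewise, one-step entropy contraction for radial measures forces exponential entropy decay for all measures, with no dependence on the space. As a consequence, radial functions determine the log-Sobolev constant of every invariant reversible semi-group up to a universal factor. For conjugacy-invariant random walks on compact groups, class functions also determine the modified log-Sobolev constant. The proof takes place at a single fixed time, and uses the copy construction behind non-Shannon information inequalities.
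\end{abstract}

\section{Introduction}

\paragraph{Invariant kernels.} Let $\dX$ be a Polish space, $\pi$ a probability measure on it, and $T$ a transition kernel with $\pi T=\pi$. The law of one stationary step is
\[
\Pi(\dd x,\dd y)\ :=\ \pi(\dd x)\,T(x,\dd y).
\]
We fix a compact metrizable group $\Gamma$ acting continuously on $\dX$. We always assume that $T$ is \emph{invariant}, meaning that $\Pi$ is preserved by $(x,y)\mapsto(gx,gy)$ for every $g\in\Gamma$. Equivalently, $\Gamma$ preserves $\pi$ and commutes with the action of $T$ on $L^1(\pi)$. The adjoint kernel $T^\star$ is then invariant, and so is any product of invariant kernels. The main case to keep in mind is a finite Markov chain with a group of automorphisms.

\paragraph{Two static estimates.} We measure the hyper-contractivity of $T$ by the gain
\begin{equation}\label{def:h}
h(T)\ :=\ \sup\left\{1-\frac2q\ :\ 2\le q<\infty,\quad \|Tf\|_q\le\|f\|_2\ \textrm{ for all }f\in L^2(\pi)\right\}.
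\end{equation}
Writing $\dH(\cdot\,|\,\cdot)$ for relative entropy, we also let $\theta(T)$ be the least constant such that
\begin{equation}\label{def:theta}
\dH(\mu T\,|\,\pi)\ \le\ \theta(T)\,\dH(\mu\,|\,\pi)
\end{equation}
for all probability measures $\mu$ with $\dH(\mu\,|\,\pi)<\infty$. Salez \cite{Salez} showed that $\theta(T)\le1-h(T)$ on any probability space, and stressed that estimates at one fixed time can be more informative than their infinitesimal versions. On finite spaces this inequality goes back to Ahlswede and G\'acs \cite{AG}, and a quantum version appears in \cite{GW}.

\paragraph{Radial tests.} For $o\in\dX$, let $\Gamma_o:=\{g\in\Gamma\colon go=o\}$. A function or a measure is \emph{radial} if it is $\Gamma_o$-invariant for some $o\in\dX$. Null sets play no role here, since one can average over $\Gamma_o$. We define $h_\rad(T)$ and $\theta_\rad(T)$ by restricting (\ref{def:h}) and (\ref{def:theta}) to radial $f$ and $\mu$. These are the worst constants among the quotient chains on the orbit spaces $\dX/\Gamma_o$, and clearly
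\[
h(T)\ \le\ h_\rad(T),\qquad\qquad\theta_\rad(T)\ \le\ \theta(T).
\]
The quotients are often far smaller than $\dX$. For a finite reversible chain they nevertheless carry every eigenvalue and every mixing time, because the law of the chain started at $o$ is $\Gamma_o$-invariant; see \cite{BDPX}. That argument relies on linearity, and does not apply to (\ref{def:h}) or (\ref{def:theta}). Our purpose is to show that the quotients control these two quantities as well.

\section{Result and discussion}

Say that $T$ is a \emph{mixture of symmetries} if there is a random element $Z$ of $\Gamma$ such that $T(x,\cdot)$ is the law of $Zx$ for all $x\in\dX$. Throughout, $c:=2^{-22}$; we have not optimized the constants.

\begin{theorem}[Main result]\label{th:main}
Every invariant measure-preserving kernel $T$ has the following properties.
\begin{enumerate}[(i)]
\item $h(T)\ge c\,h_\rad(T)$.
\item If $\theta_\rad(T)\le2^{-14}$, then $\theta(T)\le1-2^{-14}$. In all cases,
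\[
\forall t\in\mathbb N,\qquad\theta(T^t)\ \le\ 2\,e^{-c\,(1-\theta_\rad(T))\,t}.
\]
\item If $T$ is a mixture of symmetries, then $1-\theta(T)\ge c\,(1-\theta_\rad(T))$.
\end{enumerate}
\end{theorem}

The kernel need not be reversible, and the action need not be transitive. Although the theorem is static, it has a consequence for the classical functional inequalities. Consider a strongly continuous semi-group $(P_t)_{t\ge0}$ of invariant measure-preserving kernels. Let $\alpha$ be the best constant such that $\theta(P_t)\le e^{-\alpha t}$ for all $t\ge0$, that is, the modified log-Sobolev constant. If the semi-group is reversible, with Dirichlet form $\cE$, let $\beta$ be the best constant in the log-Sobolev inequality
\[
\cE(\sqrt f,\sqrt f)\ \ge\ \beta\,\dH(f\pi\,|\,\pi),
\]
where $f$ ranges over probability densities. Define $\alpha_\rad\ge\alpha$ and $\beta_\rad\ge\beta$ by using radial tests only.

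\begin{corollary}[Functional inequalities]\label{co:LSI}
If the semi-group is reversible, then $\beta\ge c\,\beta_\rad$. If each $P_t$ is a mixture of symmetries, then $\alpha\ge c\,\alpha_\rad$.
\end{corollary}
\begin{proof}
We use Gross's theorem for reversible semi-groups \cite{Gross}, \cite[Section 6.1]{DS}. It says that the log-Sobolev inequality with constant $b$ implies $\|P_t\|_{2\to1+e^{4bt}}\le1$. Conversely, that inequality follows from $\|P_t\|_{2\to q(t)}\le1$ for any smooth $q$ with $q(0)=2$ and $q'(0)=4b$. Take a finite $b\le\beta_\rad$. The first implication, applied on each $\sigma$-field of $\Gamma_o$-invariant sets, gives $h_\rad(P_t)\ge\tanh(2bt)$. By (i), the second one applies with $q(t)=2/(1-c\tanh(2bt))$, so $\beta\ge cb$. For the other claim, apply (iii) to $P_{t/n}$ and let $n\to\infty$ in $\theta(P_t)\le\theta(P_{t/n})^n$.
\end{proof}

Let us compare this with earlier work. On the sphere, rearrangement reduces such inequalities to zonal functions without any loss, for kernels that decrease with the distance \cite{BT,Beckner}. This depends on the special geometry of the sphere. For symmetric discrete models, the order of the log-Sobolev constant has typically been found by an induction tailored to the model \cite{LY,multislice}. General decomposition theorems \cite{JSTV} lift an inequality from a quotient, but they also require one inside each fiber.

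The only general comparison between $\beta$ and $\beta_\rad$ that we know of follows from \cite{DSC}. For a finite reversible chain with minimal stationary mass $\pi_\star$, the $L^2$ mixing time is at least of order $1/\beta$. It is at most of order $(1+\log\log\frac1{\pi_\star})/\beta_\rad$, since the heat kernel is radial. This comparison loses a factor of order $\log n$ on an $n$-fold product, and says nothing on infinite spaces. Corollary \ref{co:LSI} removes that loss.

Averaging a test function over $\Gamma_o$ would not prove the result. Consider random transpositions on the symmetric group $S_n$, run at rate one, with class functions as the radial tests. The density $f(\sigma)=n{\bf1}_{\{\sigma(1)=1\}}$ has entropy $\log n$ and energy $\cE(\sqrt f,\sqrt f)=2/n$, so it shows that $\beta=O(\frac1{n\log n})$. Its average under conjugation is the number of fixed points, which has bounded entropy and energy at least of order $1/n$. The logarithm is lost. A class function that does detect it is the point mass at the identity, whose entropy is about $n$ times that of $f$. A proof must therefore be able to change the scale of the test, and ours considers all dyadic scales at once.

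Here are three settings in which the reduction is substantial.

\paragraph{Conjugacy-invariant walks.} Let $\dX=G$ be a compact metrizable group with its Haar measure, and let $T$ multiply by a random element whose law is invariant under conjugation. With $\Gamma=G\times G$ acting on both sides, $T$ is invariant and is a mixture of symmetries. The radial functions are the translates of class functions. Hence $h$, $1-\theta$, $\alpha$ and, in the reversible case, $\beta$ are determined by class functions up to the factor $c$.

When $G$ is finite, the chain on conjugacy classes can be computed from the character table and the weight that the step gives to each class. These data therefore determine all four constants up to a universal factor. For such walks, $\alpha$ is the constant appearing in the cutoff criterion of \cite{PS}.

\paragraph{Distance-transitive graphs.} Consider rate-one simple random walk on a finite connected distance-transitive graph with $N\ge2$ vertices, degree $d$ and diameter $D$. The quotient is the birth-and-death chain recording the distance to $o$. Let $v_r$ be the size of the ball of radius $r$, and $e_r$ the number of edges leaving it. Set $w_r:=\min(v_r,N-v_r)$ and $m:=\min\{r\colon v_r\ge N/2\}$. Finally, let $J_r:=\{r,\ldots,m-1\}$ for $r<m$, and $J_r:=\{m,\ldots,r\}$ for $r\ge m$. Then
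\[
\frac1\beta\ \asymp\ \max_{0\le r<D}\left\{w_r\,\log\left(\frac N{w_r}\right)\sum_{i\in J_r}\frac d{e_i}\right\},
\]
with universal implied constants. Indeed, this formula with $\beta_\rad$ in place of $\beta$ is Miclo's criterion for birth-and-death chains \cite{Miclo}, and Corollary \ref{co:LSI} transfers it to the graph.

\paragraph{Mean-field and isotropic models.} Let $\dX=\{1,\ldots,k\}^n$, with $\Gamma=S_n$ permuting the coordinates. A $\Gamma_o$-invariant function depends on $x$ only through the $k\times k$ table of counts $\#\{i\colon o_i=a,\,x_i=b\}$. For fixed $k$, the constants of any exchangeable dynamics are thus controlled by chains with polynomially many states. Similarly, for a rotation-invariant kernel on $\mathbb R^n$, it suffices to test functions of the two variables $x_1$ and $|x|$.

\begin{remark}[Scope]
The theorem is empty if some point has a trivial stabilizer, since every function is then radial. We do not know whether (iii) holds for all invariant kernels. Nor do we settle the question, raised in \cite{Salez}, of when entropy contraction implies hyper-contractivity. For invariant kernels, however, it is enough to answer it on the quotients: if $h_\rad\ge\rho\,(1-\theta_\rad)$ for some $\rho>0$, then (i) gives $h\ge c\rho\,(1-\theta)$.
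\end{remark}

\section{Proof of the theorem}

Set $\eta:=2^{-14}$. In Steps 1--5, we work under one of the following two assumptions:
\begin{itemize}
\item[(H)] $\|Tf\|_{2/\eta}\le\|f\|_2$ for all radial $f\in L^2(\pi)$;
\item[(E)] $\theta_\rad(T)\le\eta$.
\end{itemize}
We will show that (H) implies $\|T\|_{2\to q_1}\le1$ for some $q_1$ with $1-2/q_1\ge2^{-17}$, and that (E) implies $\theta(T)\le1-\eta$. Step 6 then deduces the theorem. The argument loses a factor $2^{13}$, which the radial contraction has to absorb in a single step. This is why it is carried out at a fixed time rather than infinitesimally.

Let $S=(X,Y)$ have law $\Pi$. The radial assumption controls the information about $S$ held by an $\dX$-valued variable $U$, whenever $(U,S)$ has an invariant law. An arbitrary test can also be encoded by an invariant observation $O$, but one that lives in a larger space. We will repeat this observation many times, isolate a piece of information shared by two disjoint batches, and store that piece in a point $U$ of $\dX$.

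Several of the tools are borrowed. The translations in Steps 1, 2 and 5 between norms, entropies and mutual informations follow \cite{AG,CC,AGKN,Nair}. Step 3 is in the spirit of the pinning lemma \cite{Montanari} and of channel polarization \cite{Arikan}. Step 4 starts from the copy construction of Zhang and Yeung \cite{ZY}, used as in \cite{MMRV}, and then glues copies along a path as in the entropic Balog--Szemer\'edi--Gowers lemma \cite[Lemma A.2]{GGMT}.

\paragraph{Conventions.} All random variables take values in Polish spaces on which $\Gamma$ acts. A tuple is \emph{invariant} if its law is preserved by the diagonal action. We write $\dI(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information, and use its standard properties \cite{Gray}: non-negativity, the chain rule, data processing, and continuity along increasing sequences of $\sigma$-fields. Every information that we subtract is finite.

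Suppose that $(V,W)$ is invariant, and let $w\mapsto\kappa_w$ be a conditional law of $V$ given $W$. For each $g\in\Gamma$, the map $w\mapsto g^{-1}\kappa_{gw}$ is another one. Averaging over the Haar measure produces a version such that
\begin{equation}\label{equivariant}
\kappa_{gw}\ =\ g\,\kappa_w\qquad\textrm{for all $g$ and $w$.}
\end{equation}
We always use such versions. A \emph{copy of $V$ over $W$} is a new variable drawn from $\kappa_W$, conditionally independently of all existing variables given $W$. By (\ref{equivariant}), adding a copy to an invariant tuple leaves it invariant.

\paragraph{Step 1: using the radial assumption.} Let $(U,X,Y)$ be an invariant $\dX^3$-valued triple such that $(X,Y)$ has law $\Pi$ and $\dI(U;X,Y)<\infty$. In case (E), suppose also that $\dI(U;Y\,|\,X)=0$. We claim that
\begin{equation}\label{radial}
\dI(U;Y)\ \le\ \eta\,\dI(U;X)+2\,\dI(U;Y\,|\,X).
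\end{equation}
Let $\nu$ be the conditional law of $(X,Y)$ given $U=u$, with marginals $\nu_1,\nu_2$. By (\ref{equivariant}), it is $\Gamma_u$-invariant, and $\dH(\nu\,|\,\Pi)$ is finite for almost every $u$.

In case (E), we have $\nu_2=\nu_1T$ for almost every $u$. Thus $\dH(\nu_2\,|\,\pi)\le\eta\,\dH(\nu_1\,|\,\pi)$, and averaging over $u$ gives (\ref{radial}).

In case (H), put $q=2/\eta$ and let $f_1,f_2$ be the densities of $\nu_1,\nu_2$. Since $f_2$ is radial, H\"older's inequality gives
\[
\int f_1(x)^{1-1/q}f_2(y)^{1/2}\,\Pi(\dd x,\dd y)\ \le\ \big\|T\sqrt{f_2}\big\|_q\ \le\ 1.
\]
The variational formula for entropy then yields
\[
\Big(1-\frac\eta2\Big)\dH(\nu_1\,|\,\pi)+\frac12\,\dH(\nu_2\,|\,\pi)\ \le\ \dH(\nu\,|\,\Pi).
\]
Averaging over $u$ and writing $\dI(U;X,Y)=\dI(U;X)+\dI(U;Y\,|\,X)$, we again obtain (\ref{radial}).

\paragraph{Step 2: encoding an arbitrary test.} From now on, $\nu$ is any probability measure on $\dX^2$ having a bounded density $\varphi$ with respect to $\Pi$. In case (E), we require $\varphi(x,y)$ to depend on $x$ only. No symmetry is assumed of $\nu$. Write
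\[
H:=\dH(\nu\,|\,\Pi),\qquad H_1:=\dH(\nu_1\,|\,\pi),\qquad H_2:=\dH(\nu_2\,|\,\pi).
\]
Let $\gamma$ be Haar-distributed on $\Gamma$ and independent of $S$. For small $\varepsilon>0$, let $\xi\in\{0,1\}$ satisfy
\[
\mathbb P(\xi=1\,|\,S,\gamma)\ =\ \varepsilon\,\varphi(\gamma^{-1}S).
\]
Our observation is $O:=(\gamma,\xi)$, with the action $g(\gamma,\xi):=(g\gamma,\xi)$. The pair $(S,O)$ is invariant. In case (E), $O$ is conditionally independent of $Y$ given $X$.

The pair $(\gamma^{-1}S,\xi)$ is independent of $\gamma$, so $\dI(O;V)=\dI(\xi;\gamma^{-1}V)$ for each $V\in\{S,X,Y\}$. Given $\xi=1$, an event of probability $\varepsilon$, the variable $\gamma^{-1}S$ has law $\nu$. Given $\xi=0$, its density is uniformly $1+\mathcal O(\varepsilon)$, so its relative entropy is $\mathcal O(\varepsilon^2)$. Therefore, as $\varepsilon\to0$,
\begin{equation}\label{limit}
\frac{\dI(O;S)}\varepsilon\to H,\qquad\frac{\dI(O;S\,|\,X)}\varepsilon\to H-H_1,\qquad\frac{\dI(O;S\,|\,Y)}\varepsilon\to H-H_2.
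\end{equation}
We keep $\varepsilon$ fixed until Step 5.

\paragraph{Step 3: repeating the observation.} Let $O,O_1,O_2,\ldots$ be conditionally i.i.d.\ given $S$, and set
\[
\sigma(i)\ :=\ \dI(O;S\,|\,O_1,\ldots,O_i)\ =\ \dI(O;S)-\dI(O;O_1,\ldots,O_i).
\]
This sequence is non-negative and non-increasing. It tends to zero, because the infinite sequence $(O_i)_{i\ge1}$ determines the conditional law of $O$ given $S$, by the law of large numbers.

Put $M:=2^{12}$. For $j\ge0$, let $k:=2^j$ and $\ell:=Mk$. Take three disjoint batches $A,B,B'$ of the observations $O_i$, of respective sizes $k,\ell,\ell$, and define
\begin{gather*}
a_j:=\dI(A;B),\qquad\delta_j:=\dI(A;B'\,|\,B),\\
b_j:=\dI(B;B'),\qquad b_j^X:=\dI(B;B'\,|\,X),\qquad b_j^Y:=\dI(B;B'\,|\,Y).
\end{gather*}
We claim that
\begin{equation}\label{gain}
\sum_{j\ge0}2^{-j}\,(a_j-11\,\delta_j)\ \ge\ \dI(O;S),
\end{equation}
and that, for $V\in\{X,Y\}$,
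\begin{equation}\label{cost}
\sum_{j\ge0}2^{-j}\,b_j\ \le\ 2M\,\dI(O;S),\qquad\qquad\sum_{j\ge0}2^{-j}\,b_j^V\ \le\ 2M\,\dI(O;S\,|\,V).
\end{equation}

To see this, let $C(n):=\dI(O_1,\ldots,O_n;S)=\sum_{i<n}\sigma(i)$. By conditional independence, the mutual information between disjoint batches of sizes $n$ and $n'$ equals $C(n)+C(n')-C(n+n')$. In particular,
\[
2^{-j}b_j\ =\ 2\left[\frac{C(2^jM)}{2^j}-\frac{C(2^{j+1}M)}{2^{j+1}}\right].
\]
These terms sum to at most $2C(M)\le2M\,\dI(O;S)$. The same computation with every information conditioned on $V$ completes the proof of (\ref{cost}).

The same identity, applied to $a_j=\dI(A;B)$ and to $a_j+\delta_j=\dI(A;B,B')$, gives
\[
a_j=\sum_{i=0}^{k-1}\big[\sigma(i)-\sigma(\ell+i)\big],\qquad\delta_j=\sum_{i=0}^{k-1}\big[\sigma(\ell+i)-\sigma(2\ell+i)\big].
\]
Set $s_j:=\sigma(2^j-1)$. By monotonicity, $2^{-j}a_j\ge s_j-s_{j+12}$. Since $s_j\to0$, it follows that
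\[
\sum_{j\ge0}2^{-j}a_j\ \ge\ s_0+s_1+\cdots+s_{11}\ \ge\ \dI(O;S)+11\,\sigma(M).
\]
Next, let $\tau_j$ be the average of $\sigma$ over the integers in $[\ell,\ell+k)$. Then $\tau_{j+1}$ is the average over $[2\ell,2\ell+2k)$, which is at most the average over $[2\ell,2\ell+k)$. Hence $2^{-j}\delta_j\le\tau_j-\tau_{j+1}$, and
\[
\sum_{j\ge0}2^{-j}\delta_j\ \le\ \tau_0\ =\ \sigma(M).
\]
The last two displays prove (\ref{gain}).

\paragraph{Step 4: building a radial test at each scale.} Fix $j\ge0$ and drop it from the notation. The goal of this step is the inequality
\begin{equation}\label{key}
a-11\,\delta\ \le\ \eta\,b+4\,b^X+b^Y.
\end{equation}

Let $Q$ be a copy of $A$ over $(B,B')$. Thus $(Q,B,B')$ has the law of $(A,B,B')$, and $Q$ is conditionally independent of $S$ given $(B,B')$. The law of $(S,Q,B,B')$ is unchanged when $B$ and $B'$ are exchanged. Consequently,
\begin{equation}\label{Q1}
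\dI(Q;B)=a,\qquad\dI(Q;S,B,B')=a+\delta,\qquad\dI(Q;S,B'\,|\,B)=\dI(Q;S,B\,|\,B')=\delta.
\end{equation}
Let $V\in\{X,Y\}$. Since $V$ is a function of $S$, the chain rule and (\ref{Q1}) give
\begin{align}
\dI(Q;B'\,|\,V)\ &\le\ \dI(B;B'\,|\,V)+\dI(Q;B'\,|\,V,B)\ \le\ b^V+\delta,\label{Q2}\\
\dI(Q;S,B,B'\,|\,V)\ &=\ \dI(Q;B'\,|\,V)+\dI(Q;S,B\,|\,V,B')\ \le\ b^V+2\delta.\label{Q3}
\end{align}
Subtracting (\ref{Q3}), with $V=X$, from the second identity in (\ref{Q1}), we find
\begin{equation}\label{Q4}
\dI(Q;X)\ \ge\ a-\delta-b^X.
\end{equation}

We now add three more variables, in the following order:
\begin{itemize}
\item $\widetilde B$ is a copy of $B$ over $(B',Q)$;
\item $U$ is drawn, with fresh randomness, from the conditional law of $X$ given $(B,Q)$, evaluated at $(\widetilde B,Q)$;
\item $\widetilde Y$ is a copy of $Y$ over $(X,Q)$.
\end{itemize}
The second item makes sense because $(\widetilde B,Q)$ and $(B,Q)$ have the same law. By (\ref{equivariant}), the whole tuple is invariant. Conditionally on $Q$, the sequence
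\begin{equation}\label{chain}
\widetilde Y\ -\ X\ -\ B'\ -\ \widetilde B\ -\ U
\end{equation}
is a Markov chain. Jointly with $Q$, its four consecutive pairs are distributed like $(Y,X)$, $(X,B')$, $(B',B)$ and $(B,X)$, respectively. We are going to apply (\ref{radial}) to $(U,X,\widetilde Y)$, so we estimate its three terms.

First, data processing along (\ref{chain}) gives
\[
\dI(U;X)\ \le\ \dI(Q;X)+\dI(U;X\,|\,Q)\ \le\ a+\delta+\dI(B;B'\,|\,Q).
\]
Expanding $\dI(B;B',Q)$ in two ways shows that $\dI(B;B'\,|\,Q)=b+\delta-a$. Hence
\begin{equation}\label{U1}
\dI(U;X)\ \le\ b+2\delta.
\end{equation}

Second, by the definition of $\widetilde Y$ and (\ref{Q3}),
\begin{equation}\label{U2}
\dI(U;\widetilde Y\,|\,X)\ \le\ \dI(U,Q;\widetilde Y\,|\,X)\ =\ \dI(Q;Y\,|\,X)\ \le\ b^X+2\delta.
\end{equation}
In case (E), the triple $(B,B',Q)$ is conditionally independent of $Y$ given $X$. The left-hand side of (\ref{U2}) then vanishes, as Step 1 requires.

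Third, denote the five variables in (\ref{chain}) by $W_0,\ldots,W_4$. The conditional Markov property implies
\[
\dI(Q;W_{i+1}\,|\,W_0,\ldots,W_i)\ \le\ \dI(Q,W_0,\ldots,W_{i-1};W_{i+1}\,|\,W_i)\ =\ \dI(Q;W_{i+1}\,|\,W_i).
\]
We sum over $0\le i\le3$, and bound the four resulting terms by (\ref{Q3}), (\ref{Q2}) and (\ref{Q1}):
\begin{align*}
\dI(Q;U\,|\,\widetilde Y)\ &\le\ \dI(Q;X\,|\,Y)+\dI(Q;B'\,|\,X)+\dI(Q;B\,|\,B')+\dI(Q;X\,|\,B)\\
&\le\ (b^Y+2\delta)+(b^X+\delta)+\delta+\delta.
\end{align*}
Moreover $(Q,U)$ has the law of $(Q,X)$, so (\ref{Q4}) yields
\begin{equation}\label{U3}
\dI(U;\widetilde Y)\ \ge\ \dI(Q;U)-\dI(Q;U\,|\,\widetilde Y)\ \ge\ a-6\delta-2b^X-b^Y.
\end{equation}

The triple $(U,X,\widetilde Y)$ is invariant and $\dX^3$-valued, the pair $(X,\widetilde Y)$ has law $\Pi$, and $\dI(U;X,\widetilde Y)$ is finite by (\ref{U1}) and (\ref{U2}). Inserting (\ref{U1})--(\ref{U3}) into (\ref{radial}), we arrive at
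\[
a-6\delta-2b^X-b^Y\ \le\ \eta\,(b+2\delta)+2\,(b^X+2\delta).
\]
Since $2\eta\le1$, this proves (\ref{key}).

\paragraph{Step 5: summing over the scales.} Multiply (\ref{key}) by $2^{-j}$ and sum over $j\ge0$. By (\ref{gain}) and (\ref{cost}),
\[
\dI(O;S)\ \le\ 2M\big[\eta\,\dI(O;S)+4\,\dI(O;S\,|\,X)+\dI(O;S\,|\,Y)\big].
\]
As $2M\eta=1/2$, the first term on the right can be absorbed on the left. Dividing by $\varepsilon$ and using (\ref{limit}), we obtain
\begin{equation}\label{final}
\eta\,H\ \le\ 4\,(H-H_1)+(H-H_2).
\end{equation}

In case (E), take $\nu(\dd x,\dd y)=\mu(\dd x)T(x,\dd y)$, where $\mu$ has a bounded density. Then $H=H_1$, and (\ref{final}) reads $\dH(\mu T\,|\,\pi)\le(1-\eta)\,\dH(\mu\,|\,\pi)$. This extends to every $\mu$ of finite relative entropy, by truncating and renormalizing the density and using lower semi-continuity on the left. Thus $\theta(T)\le1-\eta$.

In case (H), both differences in (\ref{final}) are non-negative, so $H_1+H_2\le pH$ with $p:=2-\eta/4$. Let $f_1,f_2$ be positive functions on $\dX$, bounded away from $0$ and $\infty$, and choose $\varphi(x,y)$ proportional to $f_1(x)f_2(y)$. The variational formula for entropy gives
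\begin{align*}
\log\int f_1\,Tf_2\,\dd\pi\ &=\ \int\log f_1\,\dd\nu_1+\int\log f_2\,\dd\nu_2-H\\
&\le\ \sum_{i=1}^2\left(\int\log f_i\,\dd\nu_i-\frac{H_i}p\right)\ \le\ \log\|f_1\|_p+\log\|f_2\|_p.
\end{align*}
By approximation and duality, $\|Tf\|_{q_1}\le\|f\|_p\le\|f\|_2$ for all $f\in L^2(\pi)$, where $q_1$ is the exponent conjugate to $p$. This includes complex $f$, since $|Tf|\le T|f|$. Finally, $1-2/q_1=2/p-1\ge2^{-17}$, as announced.

\paragraph{Step 6: iteration and interpolation.} We now drop (H) and (E). Note that $T$ and $T^\star$ preserve the class of $\Gamma_o$-invariant functions, for each $o\in\dX$. For $\kappa\in(0,1]$, the integer $s:=\lceil10/\kappa\rceil$ satisfies
\begin{equation}\label{steps}
s\le11/\kappa\qquad\textrm{and}\qquad(1-\kappa)^s\le e^{-10}\le\eta.
\end{equation}

To prove (i), suppose that $\|Tf\|_q\le\|f\|_2$ for all radial $f$, with $2<q<\infty$, and put $\kappa:=1-2/q$. For $r\ge2$, Jensen's inequality gives $|Tf|^{r/2}\le T|f|^{r/2}$. Hence $\|Tf\|_{rq/2}\le\|f\|_r$ for radial $f$. The same bound holds for $R:=TT^\star$, because $T^\star$ contracts $L^r(\pi)$. Iterating it $s$ times and using (\ref{steps}), we see that the invariant kernel $R^s$ satisfies (H). Therefore $\|R^s\|_{2\to q_1}\le1$.

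The operator $R$ is a positive semi-definite contraction on $L^2(\pi)$. Define its complex powers by the spectral theorem, with the value zero on its kernel. For real $y$, we then have $\|R^{iy}\|_{2\to2}\le1$ and $\|R^{s+iy}\|_{2\to q_1}\le1$. Stein's interpolation theorem \cite{Stein} yields
\[
\|R^{1/2}\|_{2\to q_2}\le1,\qquad\textrm{where}\qquad1-\frac2{q_2}\ =\ \frac1{2s}\left(1-\frac2{q_1}\right)\ \ge\ \frac{2^{-17}\kappa}{22}\ \ge\ c\,\kappa.
\]
By polar decomposition, $T=R^{1/2}W$ for a contraction $W$ of $L^2(\pi)$, so $\|T\|_{2\to q_2}\le1$. Taking the supremum over $q$ proves (i).

For (ii) and (iii), put $\kappa:=1-\theta_\rad(T)$; there is nothing to prove if $\kappa=0$. The first claim in (ii) is case (E). By (\ref{steps}), we have $\theta_\rad(T^s)\le\theta_\rad(T)^s\le\eta$, whence $\theta(T^s)\le1-\eta$. The second claim follows:
\[
\theta(T^t)\ \le\ (1-\eta)^{\lfloor t/s\rfloor}\ \le\ 2e^{-\eta\kappa t/11}\ \le\ 2e^{-c\kappa t}.
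\]

Finally, suppose that $T$ is a mixture of symmetries. For $\mu$ of finite relative entropy, the chain rule expresses the entropy dissipated in one step as
\[
F(\mu)\ :=\ \dH(\mu\,|\,\pi)-\dH(\mu T\,|\,\pi)\ =\ \dH\Big(\mu(\dd x)T(x,\dd y)\ \Big|\ (\mu T)(\dd y)T^\star(y,\dd x)\Big).
\]
Both arguments on the right are linear in $\mu$, so $F$ is convex. It also satisfies $F(g\mu)=F(\mu)$ for all $g\in\Gamma$. Since $\mu T$ is a mixture of the measures $g\mu$, we get $F(\mu T)\le F(\mu)$. Consequently,
\[
\eta\,\dH(\mu\,|\,\pi)\ \le\ \dH(\mu\,|\,\pi)-\dH(\mu T^s\,|\,\pi)\ =\ \sum_{i=0}^{s-1}F(\mu T^i)\ \le\ s\,F(\mu).
\]
This gives $1-\theta(T)\ge\eta/s\ge c\,\kappa$, which is (iii).\qed

\end{document}
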